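# A universal step-size rule for sharp Fejer processes and its asymptotic optimality on homogeneous problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fejer processes directed by subgradient-type disturbances are studied in finite dimension under a sharpness condition. The condition holds for Lipschitz convex objectives with weak sharp minima and linearly regular constraints, and so for every solvable linear program. A single step-size rule, given no constants of the problem, makes every such process converge linearly. Its basic form needs no function values. After a polynomial transient it approaches every ratio that tuned geometric steps can sustain on the given problem, including the Shor–Gamburd ratio. Its full form is asymptotically optimal on each sharp homogeneous problem with a unique solution. No deterministic rule with the same observations, even one designed for that problem, has a smaller convergence ratio in the worst case over starting points in the unit ball and choices of subgradients. The full form relies on an enumeration, and this optimality comes with no bound on the transient.

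**Keywords:** Fejer processes, step-size control, subgradient method, decomposition, linear convergence, instance optimality

## Introduction

Nurminski [1] proposed to solve constrained problems by the iteration $x^{k+1}=F(x^k-\lambda_kg^k)$. A Fejer operator $F$, built from projections on separate constraints, restores feasibility, and the subgradients $g^k$ lead to the optimum. Since divergent-series steps are slow, he introduced an envelope step-size control, developed further in [2]. The analysis in [1] gives no rate. On a planar test function, however, the control appeared to converge linearly, and far faster than the ratio $0.99986$ provided by the theory of Shor and Gamburd [3]. So a particular problem may allow much more than its condition number promises. This raises the question whether one rule can extract from every problem all the speed that the problem allows.

The classical linear rates need either a condition number [3, 4] or the optimal value [5]. Restart, doubling and related schemes [6, 7, 8] dispense with the growth constant. The recent works [9, 10] remove logarithmic overheads in a range of growth regimes, and [11] determines the minimax rate under a given error bound. In all these results the benchmark is the worst case of a class of problems, and none of them concerns the decomposed iteration above.

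In this paper the benchmark is the individual problem. We construct an *audited step-size control* (ASC) and prove the following for sharp processes.

- ASC attains asymptotically every ratio that geometric steps can sustain on the given process, with no loss in the exponent (Theorem 1). The transient has the order of the fourth power of the problem constants, up to logarithms. This is longer than in the best worst-case bounds for undecomposed problems.
- On each homogeneous process with a unique solution, the full form of ASC has the smallest worst-case convergence ratio among *all* deterministic rules with the same observations (Theorem 2). The competitors may be discontinuous and tailored to the process. The theorem also holds when both sides may use arbitrary vector disturbances.
- For Lipschitz convex problems with weak sharp minima and linearly regular constraints, ASC makes the sequential and simultaneous projection algorithms converge linearly. If the solution is unique, its full form attains the optimal ratio of the tangent problem (Theorem 3).

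The examples of Section 4 show that the optimal ratio can be about as bad as the worst-case estimate, and that it can also be independent of conditioning.

Two ingredients have predecessors. The distance travelled by the iterates is used to judge a step size in [12, 13]. Trying a countable list of strategies goes back to Levin's universal search [14] and Mårtensson's universal stabilizer [15]. The difficulty here is that an over-optimistic rule converges quickly to a wrong point, and neither the optimal value nor the constants needed to recognize this are available. We use a test that may err at first, is correct from some unknown moment on, and costs a vanishing fraction of the work. A compactness argument then reduces all rules to a countable list.

## 1 Notations and preliminaries

Let $E=\mathbb R^n$, with inner product $\langle\cdot,\cdot\rangle$, closed unit ball $B$ and projections $\Pi_C$. A *process* is a triple $P=(F,G,\varphi)$. Here $F:E\to E$, the sets $G(x)$ are nonempty subsets of some ball $LB$, and $\varphi:E\to\mathbb R$. Its iterations are

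$$x^{k+1}=F(x^k-\lambda_kg^k+w^k),\qquad g^k\in G(x^k),\tag{1}$$

with *controls* $(\lambda_k,w^k)\in[0,\infty)\times W$. The main case is $W=\{0\}$, pure step-size control. We also allow $W=E$, which gives free disturbances. For $\varphi$ we take the objective if its values are available, and zero otherwise.

**Definition 1** *The observation at step $k$ is*
$$y^k=\big(x^k-x^{k-1},\ \varphi(x^k)-\varphi(x^{k-1}),\ g^k\big),\qquad x^{-1}=x^0 .$$
*A rule is an arbitrary sequence of maps $(y^0,\dots,y^k)\mapsto(\lambda_k,w^k)$. A run is any sequence (1) that it generates, for any choices of $g^k$.*

A rule is thus not told the position of the solution or the optimal value. Predetermined steps, normalized steps and the envelope control are rules. To apply a rule *at scale* $r>0$ means to start it afresh at the current point, divide the first two components of each observation by $r$, and multiply its controls by $r$.

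Let $Z$ be a nonempty closed target set and $d(x)=\operatorname{dist}(x,Z)$.

**Definition 2** *The process is sharp if there are $\sigma>0$ and $0<\mu\le\sigma/\sqrt2$ such that*
$$\|F(x-\lambda g)-z\|^2\le\|x-z\|^2-2\mu\lambda\,d(x)+\sigma^2\lambda^2\tag{2}$$
*for all $x\in E$, $g\in G(x)$, $z\in Z$ and $\lambda\ge0$.*

Neither convexity nor continuity is required. For $\lambda=0$, inequality (2) says that $F$ is Fejer with respect to $Z$. Put
$$a=\sigma^2/\mu,\qquad q_0=\sqrt{1-\mu^2/\sigma^2}.$$
For the normalized subgradient method under the angle condition of [3], with angle $\phi\in[\pi/4,\pi/2)$, one has $\sigma=1$ and $\mu=\cos\phi$. Then $q_0=\sin\phi$ is the Shor–Gamburd ratio.

**Definition 3** *A program is a rule with $\lambda_j\le1$ and $\|w^j\|\le1$, together with a declared ratio $q\in(0,1)$. Its exponent is $\ln(1/q)$. It is valid with constant $C$ at scale $r$ if all its runs at this scale satisfy*
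$$d(x^0)\le r/C\quad\Longrightarrow\quad d(x^j)\le Crq^j,\qquad j=0,1,\dots$$
*The geometric program with ratio $p$ has $\lambda_j=p^j$, $w^j=0$. A ratio $q\in(0,1)$ is sustainable with constant $C$ if every geometric program with $p\in[q,1)$ is valid with constant $C$ at all scales.*

Validity is preserved when $C$ increases. Part (b) of the next lemma is the classical argument of [3, 4].

**Lemma 1** *For a sharp process the following hold.*

*(a) Every step satisfies $d(x^{k+1})\le d(x^k)+L\lambda_k+\|w^k\|$.*

*(b) The ratio $q_0$ is sustainable with constant $\max\{a,1/a\}$.*

*(c) Let $t$ steps with control $(h,0)$, $h>0$, lead from $x$ to $x'$. Then $\|x'-x\|\le2d(x)+\sigma h\sqrt t$. If $\|x'-x\|<\mu ht/2$, then $d(x')\le(a+\sigma\sqrt t)h$.*

**Proof.** Part (a) follows from $d(F(y))\le d(y)$.

Taking $z$ nearest to $x$ in (2), we see that consecutive distances $d,d_+$ under a control $(\lambda,0)$ satisfy
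$$d_+^2\le d^2-2\mu\lambda d+\sigma^2\lambda^2.\tag{3}$$
The right-hand side is convex in $d$. It equals $(\mu/\sigma)^2a^2\lambda^2\le q_0^2a^2\lambda^2$ at $d=0$, and $q_0^2a^2\lambda^2$ at $d=a\lambda$. So $d\le a\lambda$ implies $d_+\le aq_0\lambda$, and (b) follows by induction.

In (c) let $z$ be nearest to $x$. Summing (2) gives $\|x'-z\|^2\le d(x)^2+\sigma^2h^2t$, and the first bound follows. Whenever $d\ge ah$, (3) gives $d_+^2\le d^2-\mu hd$, and hence $d_+\le d-\mu h/2$. If this happens at all $t$ steps, then $\|x'-x\|\ge d(x)-d(x')\ge\mu ht/2$. Otherwise $d<ah$ at some step, and (3) gives $d(x')^2\le a^2h^2+\sigma^2h^2t$. ■

Thus constant steps move the point by $O(h\sqrt t)$ near the solution, and by at least a multiple of $ht$ far from it. For large $t$ the threshold $ht^{3/4}$ separates the two cases, whatever the constants are.

## 2 General convergence theory

We first show that ASC keeps pace with every valid program on a countable list. Then we construct a list that represents all rules.

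### 2.1 Audited step-size control

Fix a sequence $\mathcal S$ of programs, possibly empty, and an initial scale $r=r_0>0$. ASC proceeds in phases $s=2,3,\dots$, with $t=2^s$.

At the start of phase $s$, form a list of the geometric programs with exponents $s(1-1/s)^j$, $j=0,1,\dots$, and the first $s$ members of $\mathcal S$. Keep only those whose exponent is at least $3/t$. Then perform the following *trial* $s^3$ times, unless the phase is ended earlier.

1. Take a program of smallest ratio $p$ from the list and apply it at scale $r$ for $st$ steps.
2. Put $h=rp^{st}$ and make $t$ steps with control $(h,0)$. Let $\Delta$ be the distance between the first and the last point of this *audit*.
3. If $\Delta\le t^{3/4}h$, *accept* the trial and set $r:=t^3h$.
4. Otherwise *reject* it and delete the program from the list. If the list is still nonempty, set $r:=t^3r$. If it is empty, set $r:=t^3R$, where $R$ is the largest scale of a trial so far, and end the phase.

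The iterate is never reset. With $\mathcal S$ empty we obtain the *basic* ASC, which controls step sizes only, ignores $\varphi$ and stores one additional vector.

**Theorem 1** *Apply ASC, with any $\mathcal S$, to a sharp process.*

*(a) Let $q\le q_0$ be sustainable with constant $C$, and let*
$$K\ge\max\{2,\ L,\ \sigma,\ 1/\mu,\ d(x^0)/r_0,\ C^{1/3},\ 1/q\}.$$
*Then, with an absolute constant $c$, for all $k$*
$$d(x^k)\le r_0\,q^{\,k-ck/\ln(k+2)-cK^4\ln^5K}.\tag{4}$$
*One may always take $q=q_0$ and omit the last two entries of the maximum.*

*(b) Let a member of $\mathcal S$ with ratio $q$ be valid with some constant at all sufficiently small scales. Then for each $D>0$*
$$\limsup_{k\to\infty}\big(\sup d(x^k)\big)^{1/k}\le q,$$
*where the supremum is over all runs with $d(x^0)\le D$.*

*In both cases every run converges to a point $\bar x\in Z$, and $\limsup\|x^k-\bar x\|^{1/k}\le q$.*

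**Proof.** *Counting.* The list of phase $s$ has at most $1+s\ln(st/3)+s\le2s^2$ members. The phases up to $s$ contain at most
$$k_s:=2s^3(s+1)2^s\le48\cdot4^s\tag{5}$$
steps. An acceptance does not increase $r$, since $t^3p^{st}\le8^se^{-3s}<1$. A rejection multiplies the largest scale by at most $t^3\le e^{3s}$. So every scale assigned up to the end of phase $s$ satisfies
$$\ln(r/r_0)\le6s^4.\tag{6}$$

*The audit becomes reliable.* Let $K$ bound the first five entries of the maximum in (a), so that $\max\{a,1/a\}\le K^3$. Let $s_0$ be the least $s$ with $2^s\ge(4K)^4$. Call the current pair $(x,r)$ *safe* if $d(x)\le r/K^3$. We claim that in phases $s\ge s_0$:

- (i) the pair is safe after an acceptance, and after the list becomes empty;
- (ii) a trial that starts from a safe pair $(x,r)$ ends in a safe pair, and all its iterates have $d\le t^3r$;
- (iii) such a trial is accepted if its program is valid with constant $K^3$ at scale $r$.

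In these phases $K\le t^{1/4}/4$. An accepted trial has $\Delta\le t^{3/4}h\le\mu th/4$. By Lemma 1(c) it ends with
$$d\le(K^3+K\sqrt t)h\le t^{3/4}h\le t^3h/K^3,$$
so the new pair is safe.

By Lemma 1(a), each step of a trial at scale $r$ increases $d$ by at most $2Kr$. Hence, by (5), at any time up to the end of phase $s$,
$$d\le KR+96Kt^2R\le t^3R/K^3.\tag{7}$$
This completes (i). For a single trial that starts from a safe pair, the same computation gives (7) with $r$ in place of $R$, which proves (ii). In case (iii) the audit starts with $d\le K^3h$, and Lemma 1(c) gives $\Delta\le(2K^3+K\sqrt t)h\le t^{3/4}h$.

Since $s_0^3\ge2s_0^2$, phase $s_0$ contains an acceptance or empties its list. Therefore all trials after this phase start from safe pairs, whatever errors were made earlier.

*Progress.* Let $s_1\ge s_0$ and $\alpha>0$. Suppose that in each phase $s>s_1$ the list contains a program of exponent at least $(1-1/s)\alpha$ that is valid with constant $K^3$ at all scales of that phase.

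By (iii) this program is never deleted. So the phase has exactly $s^3$ trials, at most $2s^2$ of them are rejected, and all use exponents at least $(1-1/s)\alpha$. The first $b\le s^3$ trials take $b(s+1)t$ steps and change $\ln r$ by at most
$$3sb-\alpha(s-1)t(b-2s^2)\le-\alpha b(s+1)t+4\alpha s^3t+3s^4.$$

Let $x^k$ be produced in phase $S>s_1$ by a trial at scale $r$. Sum the last estimate over the phases and use (6) for the scale at the end of phase $s_1$. The current trial has at most $S^32^S$ steps and is covered by (ii). We obtain
$$\ln\frac{\max\{r,d(x^k)\}}{r_0}\le-\alpha\big(k-k_{s_1}-9S^32^S\big)+12S^5.\tag{8}$$
If $S\ge s_1+2$, then phase $S-1$ was complete, so $k\ge S^42^S/16$. Also $\ln(k+2)\le4S$ by (5). Thus in this case
$$S^32^S\le64k/\ln(k+2).\tag{9}$$

*Part (a).* Take $\alpha=\ln(1/q)$ and $s_1=s_0$. For $s\ge s_0$,
$$\frac1{2K^4}\le\frac{\mu^2}{2\sigma^2}\le\alpha\le\ln K\le s.$$
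So some exponent $s(1-1/s)^j$ lies in $[(1-1/s)\alpha,\alpha]$. It is at least $1/(4K^4)\ge3/t$, so its program is on the list. That program is valid because $q$ is sustainable. Hence (8) holds.

All constants in the following estimates are absolute. Both $k_{s_0}$ and, when $S=s_0+1$, the term $S^32^S$ are $O(K^4\ln^4K)$. Further,
$$S^5/\alpha\le2K^4S^5\le2S^32^S+O(K^4\ln^5K),$$
because either $K^4S^2\le2^S$ or $S=O(\ln K)$. Now (8) and (9) give (4) after phase $s_0$, for the scale $r$ as well as for $d(x^k)$.

For earlier iterates we have $k\le k_{s_0}$, and (6), (7) give $\ln(d(x^k)/r_0)\le9s_0^4\le18\alpha K^4s_0^4$. So (4) holds for them too. The assertion about $q_0$ follows from Lemma 1(b) and $1/q_0\le\sqrt2$.

*Part (b).* Choose one $K$ for all runs with $d(x^0)\le D$, so large that $K^3$ exceeds the constant of the program. By the proof of (a) with ratio $q_0$, the scales of phase $S$ tend to zero as $S\to\infty$, uniformly over these runs. Hence after some phase $s_1$, common to all the runs, the program is on each list and is valid at every scale that occurs. Apply (8) and (9) with $\alpha=\ln(1/q)$.

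Finally, the Fejer property gives $\|x^{k+1}-x^k\|\le2d(x^k)+2Kr$, where $r$ is the current scale. Both terms obey (8), and summation proves the last assertion. ■

In particular, the normalized subgradient method with basic ASC attains the ratio $\sin\phi$ without knowing $\phi$, the initial distance or any function value.

### 2.2 Comparison with arbitrary rules

Now let $Z$ be a single point, which we place at the origin. For $r>0$ define the process $P^r$ by
$$F^r(u)=F(ru)/r,\qquad G^r(u)=G(ru),\qquad\varphi^r(u)=(\varphi(ru)-\varphi(0))/r.$$
The runs of a rule on $P$ at scale $r$ are exactly $r$ times its runs on $P^r$.

**Definition 4** *A process $P$ is homogeneous if $F$ and $\varphi$ are continuous, $G$ has a closed graph, and $P^r=P$ for all $r>0$. A homogeneous process $P^0$ is tangent to $P$ if $r_i\to+0$, $u_i\to u$ and $g_i\in G^{r_i}(u_i)$ imply that $F^{r_i}(u_i)\to F^0(u)$, that $\varphi^{r_i}(u_i)\to\varphi^0(u)$, and that all limit points of $\{g_i\}$ lie in $G^0(u)$.*

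A homogeneous process is tangent to itself. For such a process and a rule $\mathcal R$, let $e_N(\mathcal R)$ be the supremum of $\|x^N\|$ over all runs with $x^0\in B$. The *optimal ratio* of the process is
$$q_\star(P)=\inf_{N\ge1}\ \inf_{\mathcal R}\ e_N(\mathcal R)^{1/N}.$$
The rule in this infimum may be designed with complete knowledge of $P$ and $N$.

We define *trees* by induction on the depth. A tree of depth $0$ does nothing. A tree of depth $j$ is a finite list of triples $(U,\nu,T')$, where $U$ is an open rational box in the space of observations, $\nu$ is a rational control, and $T'$ is a tree of depth $j-1$. The tree takes the first triple whose box contains the current observation, applies $\nu$, and continues with $T'$. If there is no such triple, it applies the zero control $j$ times. There are countably many trees.

**Lemma 2** *Let $P^0$ be tangent to $P$, and let $e_N(\mathcal R)<\rho$ on $P^0$ for some rule $\mathcal R$. Then there is a tree of depth $N$ such that, for all sufficiently small $r$, all its runs on $P^r$ that start in $B$ end in $\rho B$.*

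**Proof.** For $r\ge0$, a *state* of $P^r$ is a triple $\xi=(u^-,u,g)$ with $g\in G^r(u)$. Its observation is
$$O^r(\xi)=\big(u-u^-,\ \varphi^r(u)-\varphi^r(u^-),\ g\big).$$
Its *successors* under a control $(\lambda,w)$ are the states $(u,u^+,g^+)$ with $u^+=F^r(u-\lambda g+w)$. Definition 4 and the boundedness of $G$ give the following property.

**(C)** Let $r_i\to+0$, let states $\xi_i$ of $P^{r_i}$ converge to $\xi$, and let controls $\nu_i$ converge to $\nu$. Then $\xi$ is a state of $P^0$ and $O^{r_i}(\xi_i)\to O^0(\xi)$. Every sequence of successors of $\xi_i$ under $\nu_i$ has a subsequence converging to a successor of $\xi$ under $\nu$ in $P^0$.

Call a nonempty compact set $X$ of states of $P^0$ *$j$-winning* if a single rule, starting with the observation of the current state, ensures $\|u\|<\rho$ after $j$ steps from every state of $X$. We prove by induction on $j$ that there are then a tree of depth $j$ and $\eta>0$ with the following property. For $0<r\le\eta$, the tree ensures $\|u\|<\rho$ after $j$ steps of $P^r$ from every state of $P^r$ within distance $\eta$ of $X$.

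For $j=0$ this follows from the compactness of $X$. Let $j\ge1$. For each $y$ in the compact set $O^0(X)$, let $\nu_y$ be the first control chosen by the winning rule on seeing $y$. Let $X_y$ be the set of all successors under $\nu_y$ of the states $\xi\in X$ with $O^0(\xi)=y$. This set is compact, because $F^0$ and $O^0$ are continuous and $G^0$ is bounded with a closed graph. The continuation of the rule shows that $X_y$ is $(j-1)$-winning. Let $T_y$ and $\eta_y$ be given by the induction hypothesis.

There is $\varepsilon_y>0$ such that, for states $\xi$ of $P^r$, the conditions
$$0<r\le\varepsilon_y,\quad\operatorname{dist}(\xi,X)\le\varepsilon_y,\quad\|O^r(\xi)-y\|\le\varepsilon_y,\quad\|\nu-\nu_y\|\le\varepsilon_y$$
place every successor of $\xi$ under $\nu$ within $\eta_y$ of $X_y$. Otherwise take counterexamples with $\varepsilon_y\to0$. Along a subsequence the states converge to some $\xi\in X$. By (C) we have $O^0(\xi)=y$, and the successors have a limit point in $X_y$, a contradiction.

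Choose an open rational box $U_y\ni y$ of diameter at most $\varepsilon_y$, and a rational control $\nu'_y$ within $\varepsilon_y$ of $\nu_y$. Finitely many of these boxes cover $O^0(X)$. The corresponding triples $(U_y,\nu'_y,T_y)$ form a tree of depth $j$. Take $\eta$ smaller than the finitely many numbers $\varepsilon_y,\eta_y$ involved. By (C) and compactness, we may decrease $\eta$ so that the chosen boxes contain $O^r(\xi)$ whenever $r\le\eta$ and $\operatorname{dist}(\xi,X)\le\eta$. Whichever triple the tree selects, the next state is then within $\eta_y$ of $X_y$, and $T_y$ completes the task. This finishes the induction.

The set $X=\{(u,u,g):u\in B,\ g\in G^0(u)\}$ is $N$-winning. By (C) and compactness, for small $r$ all states $(u,u,g)$ of $P^r$ with $u\in B$ lie within $\eta$ of it. ■

To each tree $T$ of depth $N\ge1$ and each rational $\rho\in(0,1)$ we attach a program with declared ratio $\rho^{1/N}$. Let $M$ be the least positive integer bounding the norms of the controls of $T$. The program applies $T$ repeatedly, at the scales $\rho^i/M$, $i=0,1,\dots$.

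The *full* ASC uses an enumeration of all these programs as $\mathcal S$. It depends only on $n$, $W$ and $r_0$.

**Theorem 2** *Let $P$ be sharp with $Z=\{0\}$, and let $P^0$ be tangent to $P$. Then the full ASC satisfies*
$$\limsup_{k\to\infty}\|x^k\|^{1/k}\le q_\star(P^0),$$
*uniformly over all runs that start in a bounded set. If $P$ itself is homogeneous, then for every rule $\mathcal R$ and every $N\ge1$*
$$\lim_{k\to\infty}e_k(\mathrm{ASC})^{1/k}=q_\star(P)\le e_N(\mathcal R)^{1/N}.\tag{10}$$

**Proof.** In view of Theorem 1(a), it suffices to prove the first bound with an arbitrary $q\in(q_\star(P^0),1)$ on the right. Choose $N$, $\mathcal R$ and a rational $\rho$ with $e_N(\mathcal R)<\rho<q^N$ on $P^0$. Take the tree from Lemma 2 and the program attached to it and to $\rho$.

Apply this program at a sufficiently small scale $r$, from a point with $\|x^0\|\le r/M$. Induction gives $\|x^{iN}\|\le\rho^ir/M$. By Lemma 1(a), for $0\le j<N$,
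$$\|x^{iN+j}\|\le\big(1+N(L+1)\big)\rho^ir.$$
So the program is valid at all small scales, with constant $\max\{M,(1+N(L+1))/\rho\}$ and ratio $\rho^{1/N}<q$. Theorem 1(b) gives the first assertion.

For a homogeneous process take $P^0=P$. Since ASC is itself a rule, $e_k(\mathrm{ASC})\ge q_\star(P)^k$ for all $k\ge1$, and (10) follows. ■

Take for $F$ the identity, $G=\partial f$, $\varphi=f$ and $W=E$. The competitors in (10) are then all deterministic first-order methods that commute with shifts of the argument and ignore additive constants in $f$.

## 3 Subgradient projection algorithms with decomposed constraints

Consider the problem
$$f_\star=\min\{f(x):x\in V\},\qquad V=C_1\cap\dots\cap C_m,\tag{11}$$
where the sets $C_i$ are closed and convex, $f$ is convex and $L$-Lipschitz on $E$, and the solution set $Z$ is nonempty. We assume weak sharp minima [16] and linear regularity [17]. That is, for some $0<\mu\le L$ and $\gamma\ge1$,
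$$f(v)\ge f_\star+\mu d(v)\quad(v\in V),\qquad\operatorname{dist}(y,V)\le\gamma\max_i\operatorname{dist}(y,C_i)\quad(y\in E).\tag{12}$$

By Hoffman's theorem [18], the distance to the solution set of a consistent finite system of linear inequalities is at most a constant times the largest violation. So (12) holds for every solvable problem with polyhedral $f$ and $C_i$.

Take $G=\partial f$ and $\varphi\in\{0,f\}$. Let $F$ be one of the following operators, with the indicated constant $\delta$:

- sequential projection, $F=\Pi_{C_m}\cdots\Pi_{C_1}$, with $\delta=1/(m\gamma^2)$;
- simultaneous projection, $F=\sum_i\omega_i\Pi_{C_i}$, where $\omega_i>0$ and $\sum_i\omega_i=1$, with $\delta=\min_i\omega_i/\gamma^2$.

**Theorem 3** *Under these assumptions the process is sharp with $\sigma=3L/\sqrt\delta$. From any starting point, ASC, basic or full, converges to a solution $\bar x$ of (11), and*
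$$\limsup_{k\to\infty}\|x^k-\bar x\|^{1/k}\le\sqrt{1-\frac{\delta\mu^2}{9L^2}}.\tag{13}$$
*If the solution $x^\star$ is unique, the full ASC converges with ratio at most $q_\star(P^0)$. Here $P^0$ is the same algorithm for the objective $f'(x^\star;\cdot)$ and the tangent cones of the sets $C_i$ at $x^\star$.*

**Proof.** For $v\in V$ each projection satisfies $\|\Pi_{C_i}y-v\|^2\le\|y-v\|^2-\operatorname{dist}(y,C_i)^2$. In the simultaneous case we average these inequalities. In the sequential case we add them along the intermediate points $y_0=y,\dots,y_m=F(y)$ and use $\operatorname{dist}(y,C_i)^2\le m\sum_j\|y_j-y_{j-1}\|^2$. In both cases (12) gives
$$\|F(y)-v\|^2\le\|y-v\|^2-\delta\operatorname{dist}(y,V)^2.$$

Let $y=x-\lambda g$ and $e=\operatorname{dist}(y,V)$. Then $\|x-\Pi_Vy\|\le e+\lambda L$. Apply (12) at $\Pi_Vy$ and use the Lipschitz continuity of $f$ and $d$. For $z\in Z$ this gives
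$$\langle g,x-z\rangle\ge f(x)-f_\star\ge\mu d(x)-2L(e+\lambda L).$$
Consequently
$$\|F(y)-z\|^2\le\|x-z\|^2-2\mu\lambda d(x)+5L^2\lambda^2+4L\lambda e-\delta e^2.$$
The last two terms sum to at most $4L^2\lambda^2/\delta$, and $\delta\le1$. This proves (2), and Theorem 1 gives (13).

For the last assertion put $x^\star=0$. As $r\downarrow0$ the sets $C_i/r$ increase, and their union is dense in the tangent cone $T_i$. Hence
$$\|\Pi_{C_i/r}u-\Pi_{T_i}u\|^2\le\operatorname{dist}(u,C_i/r)^2-\operatorname{dist}(u,T_i)^2\to0.$$
Also $(f(ru)-f(0))/r\to f'(0;u)$. These maps are Lipschitz uniformly in $r$, so the convergence is locally uniform, and it carries over to $F^r$. Passing to the limit in the subgradient inequality gives the condition on $G^r$ in Definition 4. So $P^0$ is tangent to $P$, and Theorem 2 applies. ■

A polyhedral problem with a unique solution coincides with its tangent problem in a ball around $x^\star$. There the bound is also a lower bound. A rule that keeps its iterates and the arguments of $F$ in that ball has the same runs on both problems. Its worst-case error after $N$ steps from $x^\star+rB$ is therefore at least $r\,q_\star(P^0)^N$.

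## 4 The optimal ratio of step-size control

In this section $W=\{0\}$.

### 4.1 Lower estimates

The dependence of (13) on $\delta$ and $\mu/L$ cannot be improved in general, even by steps chosen with knowledge of the solution.

**Proposition 1** *Let $0<\varepsilon\le1/3$.*

*(a) For each $\delta\in(0,1/6]$ there are a planar linear program with $L=1$, $\mu=\varepsilon$, $Z=\{0\}$ and a simultaneous projection operator with constant $\delta$ such that, from $x^0=(1,0)$, every sequence of steps gives $\|x^k\|\ge(1-4\delta\varepsilon^2)^k$.*

*(b) Let $f(x)=\max\{|x_2|+\varepsilon x_1,\ 2|x_2|-2\varepsilon x_1\}$, without constraints, so that one may take $L=3$ and $\mu=\varepsilon$. Let $g^k$ be the gradient of an active linear piece. Then, from $x^0=(1,0)$, every sequence of steps gives $\|x^k\|\ge\frac12(1-6\varepsilon^2)^k$.*

**Proof.** (a) Minimize $x_2$ subject to $\langle b_\pm,x\rangle\le0$, where $b_\pm=(\pm\varepsilon,-\sqrt{1-\varepsilon^2})$. Take the whole plane as a third set, and the weights $2\delta$, $2\delta$, $1-4\delta$. Then (12) holds with $\mu=\varepsilon$ and $\gamma=\sqrt2$. The subgradient step does not change the first coordinate. For $y_1\ge0$,
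$$F(y)_1=y_1-2\delta\varepsilon\big(\max\{\langle b_+,y\rangle,0\}-\max\{\langle b_-,y\rangle,0\}\big)\ge(1-4\delta\varepsilon^2)y_1.$$

(b) Put $\Phi(x)=x_1+\varepsilon|x_2|\le2\|x\|$. A step with $g=2(-\varepsilon,\pm1)$ increases $x_1$ by $2\varepsilon\lambda$ and decreases $|x_2|$ by at most $2\lambda$, so it does not decrease $\Phi$. If $g=(\varepsilon,\pm1)$, then $|x_2|\le3\varepsilon x_1$, and the new second coordinate has absolute value at least $\lambda-|x_2|$. The new value of $\Phi$ is then at least $\Phi-2\varepsilon|x_2|\ge(1-6\varepsilon^2)\Phi$. ■

### 4.2 Illustrative examples

**The test function of [1].** Let $f(x)=\max_i\langle a_i,x\rangle$ with $a_1=(1,0)$, $a_2=(-0.5,-0.4)$, $a_3=(-3,0.2)$, and no constraints. We show that the ratio $0.92$ is sustainable. For $x=(u,v)$ put
$$\ell_1=-15u-4v,\qquad\ell_2=u+20v,\qquad\ell_3=4u-15v.$$
The set $Q=\{\ell_1\le16.5,\ \ell_2\le10,\ \ell_3\le50\}$ is a triangle with the origin in its interior. The values $\ell_j(a_i)$ are:

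| | $a_1$ | $a_2$ | $a_3$ |
|---|---|---|---|
| $\ell_1$ | $-15$ | $9.1$ | $44.2$ |
| $\ell_2$ | $1$ | $-8.5$ | $1$ |
| $\ell_3$ | $4$ | $4$ | $-15$ |

Let $x\in Q$.

- If $a_1$ is active, then $\ell_1\le0$.
- If $a_2$ is active, then $6v/25\le u\le-4v/15$. So $v\le0$ and $\ell_2\le0$.
- If $a_3$ is active, then $25u-6v\le0$. The identity $190\ell_3=351\ell_1+241(25u-6v)$ gives $\ell_3\le31$.

In each case the point $x-a_i$ has $\ell_1\le15$, $\ell_2\le9$ and $\ell_3\le46$, so it lies in $0.92\,Q$. By convexity the same holds for $x-g$ with any $g\in\partial f(x)$. Hence $x^k\in\lambda_kQ$ implies $x^{k+1}\in\lambda_{k+1}Q$ whenever $\lambda_{k+1}\ge0.92\lambda_k$.

By Theorem 1, basic ASC converges here with ratio at most $0.92$. The corresponding exponent is about $600$ times that of the ratio $0.99986$ computed in [1].

**Ellipsoidal norms.** Let $f(x)=\sqrt{\langle Hx,x\rangle}$ with $H$ positive definite, and no constraints. We claim that $q_\star=1/2$ for $\varphi=0$ and $q_\star=0$ for $\varphi=f$, whatever the conditioning of $H$.

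Every $g\in\partial f(x)$ satisfies $x=f(x)H^{-1}g$. A rule that knows $H$ and the current position reaches the origin in $n$ steps. It takes $\lambda=f(x)/\beta$ for each eigenvalue $\beta$ of $H$ in turn, which multiplies $x$ by $I-H/\beta$. If $g^0=0$, then $x^0=0$, so assume $g^0\ne0$.

If $g^0$ is not an eigenvector, a unit step gives
$$f(x^1)H^{-1}g^1=f(x^0)H^{-1}g^0-g^0.$$
The vectors $H^{-1}g^0$ and $H^{-1}g^1$ are then independent, so this equation determines the position.

If $g^0$ is an eigenvector, then $x^0$ lies on its line. The steps $\lambda_k=2^{-k-1}/\|g^k\|$ perform bisection and give $\|x^k\|\le2^{-k}$. A subgradient that is zero or lies off the line reveals that $x^k=0$, and the rule then uses zero steps. If values are available, a single step of length $2$ determines the position instead.

These rules give the upper bounds. For the lower bound with $\varphi=0$, start on an eigenvector line and allow only the two gradients that occur on it. Then $N$ steps produce at most $2^N$ different total displacements, so $e_N\ge2^{-N}$.

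Thus the full ASC, which is not given $H$, has worst-case ratio exactly $1/2$ without function values, and converges faster than any geometric sequence with them. By Theorem 3, these upper bounds hold for every Lipschitz convex function whose directional derivative at the minimizer is an ellipsoidal norm.

## Conclusions

For sharp Fejer processes, ignorance of the problem costs nothing in the asymptotic ratio sustainable by geometric steps. For sharp homogeneous processes with a unique solution, the same holds against all deterministic rules with the same observations. In particular, sequential and simultaneous projection algorithms converge linearly on every solvable linear program under one fixed step-size rule.

The basic rule is explicit and has a polynomial transient, although its constants were chosen for ease of proof. The full rule shows that an asymptotically best rule exists, and it is not proposed as a practical method. It remains open how quickly the optimal ratio can be approached, and whether Theorem 2 extends to problems with more than one solution.

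## References

[1] Nurminski E.A. Fejer processes with diminishing disturbances and decomposition of constrained nondifferentiable optimization problems. Preprint, Optimization Online, 2008.

[2] Nurminski E.A. Fejer algorithms with an adaptive step. Comput. Math. Math. Phys., 2011, 51(5), 741–750.

[3] Shor N.Z., Gamburd P.R. On convergence of generalized gradient descent method. Kibernetika, 1971, no. 6, 82–84.

[4] Goffin J.-L. On convergence rates of subgradient optimization methods. Math. Programming, 1977, 13, 329–347.

[5] Polyak B.T. Minimization of unsmooth functionals. USSR Comput. Math. Math. Phys., 1969, 9, 14–29.

[6] Johnstone P.R., Moulin P. Faster subgradient methods for functions with Hölderian growth. Math. Programming, 2020, 180, 417–450.

[7] Renegar J., Grimmer B. A simple nearly optimal restart scheme for speeding up first-order methods. Found. Comput. Math., 2022, 22, 211–256.

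[8] Lin Q., Soheili N., Ma R., Nadarajah S. An adaptive parameter-free and projection-free restarting level set method for constrained convex optimization under the error bound condition. arXiv:2010.15267.

[9] Wu Y., Grimmer B. A parameter-free restart scheme without logarithmic overheads in sublinear regimes. arXiv:2605.30502, 2026.

[10] Jiang L., Tang K., Zhang Z. Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness. arXiv:2607.11878, 2026.

[11] Wang A.L. Optimal subgradient methods for Lipschitz convex optimization with error bounds. arXiv:2512.13863, 2025.

[12] Pesme S., Dieuleveut A., Flammarion N. On convergence-diagnostic based step sizes for stochastic gradient descent. Proc. ICML, 2020.

[13] Carmon Y., Hinder O. Making SGD parameter-free. Proc. COLT, 2022.

[14] Levin L.A. Universal sequential search problems. Problems Inform. Transmission, 1973, 9(3), 265–266.

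[15] Mårtensson B. The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. Systems Control Lett., 1985, 6, 87–91.

[16] Burke J.V., Ferris M.C. Weak sharp minima in mathematical programming. SIAM J. Control Optim., 1993, 31, 1340–1359.

[17] Bauschke H.H., Borwein J.M. On projection algorithms for solving convex feasibility problems. SIAM Review, 1996, 38(3), 367–426.

[18] Hoffman A.J. On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards, 1952, 49, 263–265.
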